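# Repairing Three-Variable Rules with Single-Tuple Predicates: The Worst-Case Exponent Is 8/11

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RuleCleaner repairs a rule, such as a denial constraint (DC), by growing a tree of new predicates until the rule agrees with $m$ variable assignments labeled by a user. Its guarantee is that $m$ predicates suffice. We ask how far a richer predicate language can lower this bound. We consider two labels and exact agreement, and allow *every* predicate that mentions at most $r$ of the rule's $k$ variables, at unit cost. Counting shows that $\Omega(m^{1-r/k})$ predicates may be needed. Our main result is that counting gives the wrong exponent. For three variables and single-tuple predicates, the worst-case cost is $m^{8/11}$ up to polylogarithmic factors, rather than $m^{2/3}$. The excess is due to the tree format, since $O(m^{2/3}\log^2 m)$ DCs over the same predicates always suffice. We also show that the worst-case cost is $\Theta(\sqrt{m\log m})$ for two variables and single-tuple predicates, and that the exponent is $1/k$ when $r=k-1$.

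## 1 INTRODUCTION

The RuleCleaner framework [1] represents a rule as a binary tree with predicates at its inner nodes and labels at its leaves. For a DC, the input to the tree is an assignment of tuples to several variables. A user marks some assignments as CLEAN or DIRTY, and the system replaces leaves by subtrees until the rule reproduces these labels. The cost of the repair is the number of added predicates.

If any two assignments can be separated by a predicate, then $m$ labels can be accommodated at cost at most $m$ [1, Prop. 4.3]. The framework also admits much stronger predicates, including black-box functions and membership tests $t\in S$. A single unrestricted predicate on all the variables could store the entire feedback. We therefore restrict only the number of variables that a predicate mentions. A lower bound in this model holds for every predicate language of that arity and every repair algorithm.

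Example 1.1. **(Dense feedback)** *Suppose that each of $t_1,t_2,t_3$ ranges over $n$ tuples and all $m=n^3$ assignments are labeled. A tree can identify $t_2$ and $t_3$ and then apply one membership test to $t_1$. This uses $O(m^{2/3})$ single-tuple predicates. For most labelings, counting shows that this is optimal.*

Example 1.2. **(Sparse feedback)** *For each $(i,j)\in[n]^2$, take a tuple $x_{ij}$. Label $(x_{ij},i,j)$ DIRTY, and label $(x_{ij},i',j)$ and $(x_{ij},i,j')$ CLEAN for all $i'\ne i$ and $j'\ne j$. Each $x_{ij}$ occurs in fewer than $2n$ labeled assignments. Still, a tree of single-tuple predicates needs $n^2$ leaves, because a leaf reached by two DIRTY assignments is also reached by a CLEAN one.*

The first example is hard because of the information in its labels, and the second because of their positions. Both cost $\Theta(m^{2/3})$. We show that a better choice of positions forces a polynomially larger cost, and we determine the largest possible exponent.

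### Our Contributions

Let $F_{k,r}(m)$ be the worst-case cost of fitting $m$ labeled assignments of $k$ variables exactly, using arbitrary predicates on at most $r$ variables.

- *Hard feedback:* We prove $F_{3,1}(m)=\Omega(m^{8/11}/\log^{11}m)$ (Sec. 3). The bound remains true when the usual DC comparisons between attributes of different tuples are also allowed.
- *A matching repair:* We prove $F_{3,1}(m)\le m^{8/11}(\log m)^{O(1)}$ (Sec. 4).
- *Predicates that omit one variable:* We prove $F_{k,k-1}(m)=O((m\log m)^{1/k})$ for fixed $k\geq2$, with a matching lower bound for $k=2$ (Sec. 5.1).
- *Trees versus sets of DCs:* For three variables and single-tuple predicates, $O(m^{2/3}\log^2m)$ DCs always suffice (Sec. 5.2).

| $k$ | $r$ | counting bound | bound of [1] | $F_{k,r}(m)$ |
|---|---|---|---|---|
| 2 | 1 | $m^{1/2}$ | $m$ | $\Theta(\sqrt{m\log m})$ |
| 3 | 1 | $m^{2/3}$ | $m$ | $m^{8/11}$, up to $(\log m)^{O(1)}$ |
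| 3 | 2 | $m^{1/3}$ | $m$ | $m^{1/3}$, up to $O(\log^{1/3}m)$ |

**Table 1: Worst-case repair cost for $1\le r<k\le3$**

The upper bounds use predicates that may have long descriptions. They establish that the lower bounds have the best possible exponents. They do not promise readable rules.

## 2 THE REPAIR COST FRAMEWORK

We first define the cost of a repair and then record the counting bound. Logarithms are binary, except for $\ln$, and $m$ is sufficiently large. We write $a\lesssim b$ if $a\le b(\log m)^{O(1)}$ with an absolute constant in the exponent.

### 2.1 Rules, Feedback, and Cost

Different paths of a rule can be repaired independently [1, Prop. 4.2], so we consider the assignments that reach one leaf.

Definition 2.1 (Repair cost). *Feedback is a map $f:\Lambda\to\{\mathrm{CLEAN},\mathrm{DIRTY}\}$, where $\Lambda$ is a finite set of assignments to $t_1,\dots,t_k$. An $r$-ary tree is a binary decision tree in which each inner node tests an arbitrary Boolean function of at most $r$ variables. It is correct if it returns $f$ on $\Lambda$. The cost of $f$ is the least number of inner nodes in a correct $r$-ary tree. We let $F_{k,r}(m)$ be the maximum cost over all feedback with $|\Lambda|\le m$.*

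Every sequence of refinements in the sense of [1, Def. 2.6] produces such a tree. Conversely, in a smallest correct tree both labels reach every inner node, and sibling leaves have different labels. Such a tree can be built from the top down with one refinement per inner node. Constant feedback needs at most one refinement. We usually count leaves, of which there is one more than inner nodes.

Our lower bounds use feedback on $[n]^k$. Give each variable its own pool of $n$ tuples, with all attribute values in pool $i$ smaller than all values in pool $i+1$. Every comparison $t_i.A\diamond t_j.B$ with $i\ne j$ and $\diamond\in\{=,\ne,<,\le,>,\ge\}$ is then constant on the feedback. Allowing these comparisons therefore changes none of the lower bounds.

### 2.2 Announcements and Boxes

A group of at most $r$ variables *announces* a quantity if the tree branches on that quantity, which must be a function of those variables. An announcement with $K$ outcomes is a subtree with $K$ leaves.

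When $k=3$ and $r=1$, the assignments reaching a node form a *box* $A\times B\times C$. Its *sides* are $A,B,C$, and its *volume* is $|A||B||C|$. We identify each node with its box. The leaves partition all assignments, including the unlabeled ones.

### 2.3 The Counting Bound

Proposition 2.2. *For fixed $1\le r<k$, we have $F_{k,r}(m)=\Omega(m^{1-r/k})$.*

Proof. Let $n=\lfloor m^{1/k}\rfloor$. An $r$-ary tree on $[n]^k$ with at most $L$ leaves can be described with $O(Ln^r)$ bits. There are $2^{n^k}$ labelings, so one of them needs $L=\Omega(n^{k-r})$. □

## 3 HARD FEEDBACK FOR THREE VARIABLES

Theorem 3.1 (Lower bound). *We have $F_{3,1}(m)=\Omega(m^{8/11}/\log^{11}m)$.*

As a tree narrows down the three variables, one side of its current box becomes short first. We build a gadget that makes the rest of the tree expensive when this side belongs to $z$ and the side of $y$ has a given size. We then overlay the gadgets for all orders of the variables and all sizes, so that every choice made by the tree is expensive for some gadget.

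### 3.1 The Construction

Let $q$ be a large power of two, and set

$$n=q^5,\qquad \ell=(\log n)^2.$$

There is one *gadget* for each ordering of the three coordinates and each $\kappa\in\{1,2,4,\dots,q\}$. Write the coordinates as $(x,y,z)$ in the gadget's order, and let $J=\ell q/\kappa$. All random choices below are independent.

**(1) Blocks.** For each $x\in[n]$, create $J$ *blocks* of the form $\{x\}\times Y_\beta\times Z_\beta$. The set $Y_\beta$ consists of $\kappa^2$ uniform draws from $[n]$, and $Z_\beta$ consists of $q^2$ uniform draws. A pair of values *occurs* in a block if it belongs to the corresponding projection of that block.

**(2) Lines.** Let $R$ contain each point of $[n]^3$ with probability $1/\kappa$. Select each $(x,y,z)\in R$ for which $(x,y)$ occurs in a block.

**(3) Planes.** Select each $(x,y,z)$ for which $(x,z)$ occurs in a block and $(y,z)$ occurs in a block, possibly a different one.

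Let $\Lambda$ be the set of points selected by at least one gadget. Color all of $[n]^3$ uniformly at random with CLEAN and DIRTY, and let $f$ be the restriction of this coloring to $\Lambda$.

### 3.2 Analysis

Call a box *critical* if its shortest side has size between $q^3$ and $2\ell q^3$. Put $V=96\ell^3q^7$.

Lemma 3.2 (Critical boxes). *With probability $1-o(1)$, we have $|\Lambda|\le\ell^3q^{11}$, and every critical box $Q$ meets at least $\operatorname{vol}(Q)/V$ leaves of every correct unary tree.*

Proof Sketch. The planes prevent a leaf from meeting many blocks at the same value of $z$. The lines prevent it from meeting many blocks at different values of $z$. A critical box, however, meets many blocks of the gadget that matches its shape. The full proof is in App. A.1. □

Lemma 3.3 (From boxes to trees). *If every critical box $Q$ meets at least $\operatorname{vol}(Q)/V$ leaves of a unary tree on $[n]^3$, then the tree has at least $n^3/(8V)$ leaves.*

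Proof Sketch. If all splits were balanced, we could cut the tree at critical nodes and add up their contributions. An unbalanced tree can avoid critical nodes by cutting off thin slices. We group such slices along a path to obtain critical boxes. The full proof is in App. A.2. □

Proof of Thm. 3.1. Take the largest power of two $q$ with $\ell^3q^{11}\le m$. Then $q^{11}=\Omega(m/\ell^3)$ and $\ell\le\log^2m$. The lemmas give feedback that needs at least

$$\frac{q^8}{768\,\ell^3}=\Omega\!\left(\frac{m^{8/11}}{\ell^{57/11}}\right)=\Omega\!\left(\frac{m^{8/11}}{\log^{11}m}\right)$$

leaves. □

## 4 A MATCHING REPAIR ALGORITHM

Theorem 4.1 (Upper bound). *We have $F_{3,1}(m)\lesssim m^{8/11}$.*

Let $X,Y,Z$ be the sets of values that occur in the three coordinates of $\Lambda$, treated as disjoint. The *degree* of a value is the number of assignments in $\Lambda$ that contain it. For values $u,v$ in different coordinates, let $c(u,v)$ be the number that contain both. The main step concerns feedback of bounded degree.

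Proposition 4.2 (Bounded degree). *Let $q\le m$ be a power of two. If $|\Lambda|\le m$ and all degrees are at most $d=q^3$, then there is a correct unary tree with $\lesssim d^{4/3}$ leaves.*

**Algorithm 1:** BoundedDegreeRepair, described on an assignment $(x,y,z)$

1. Partition each of $Y$ and $Z$ into $q$ parts. The variables $y$ and $z$ announce their parts $B$ and $C$.
2. Let $\alpha=\max(q^2,\max_{y'\in B}c(x,y'))$ and $\beta=\max(q^2,\max_{z'\in C}c(x,z'))$. The variable $x$ announces whether $\alpha\le\beta$, and the power of two $s\in[1,q]$ with $d/(2s)<\min(\alpha,\beta)\le d/s$. If $\alpha>\beta$, exchange the roles of $Y$ and $Z$ below.
3. Partition $C$ into $q^2/s$ parts. The variable $z$ announces its part $C'$.
4. The variable $x$ announces whether $c(x,z')\ge qs$ for some $z'\in C'$. The variable $y$ announces whether $c(y,z')\ge q^2$ for some $z'\in C'$.
5. If $x$ answered yes and $y$ answered no, make $y$ the *decoder*. Otherwise make $x$ the decoder. Partition the side of the other of these two variables into $s$ parts, and let it announce its part.
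6. Use hashing to let the decoder identify the assignment and announce its label.

Proof Sketch. For every $s$, the partitions create $q^2\cdot(q^2/s)\cdot s=q^4$ branches. Since degrees are bounded, few values occur frequently with a member of a given small part. A positive answer in step 4 therefore shrinks a side of the box at the price of one bit, and a negative answer bounds the relevant counts $c(u,v)$. With suitable partitions, every value of the decoder has polylogarithmic degree after step 5. The full proof is in App. B. □

Proof of Thm. 4.1. Let $q$ be the least power of two with $q\ge m^{2/11}$, and let $d=q^3$. Call a value *popular* if its degree exceeds $d$. In turn, each variable announces its value if it is popular, and otherwise announces that it is not.

Once a popular value $v$ has been announced, what remains is a two-variable instance with at most $\deg(v)$ labels. By Thm. 5.1, whose proof is independent of this section, it needs $O(\sqrt{\deg(v)\log m})$ leaves. All these branches together need

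$$\sum_{v\text{ popular}}O\big(\sqrt{\deg(v)\log m}\big)=O\big(m\sqrt{(\log m)/d}\big)\tag{1}$$

leaves. In the remaining branch all degrees are at most $d$, and Prop. 4.2 applies. Both $m/\sqrt d$ and $d^{4/3}$ are $O(m^{8/11})$. □

The exponent $4/3$ in Prop. 4.2 is also optimal. With a smaller exponent, the same argument with a larger $d$ would contradict Thm. 3.1.

## 5 OTHER FORMS OF REPAIR

### 5.1 Predicates That Omit One Variable

When $r=k-1$, counting gives the correct exponent. This includes three-variable rules with arbitrary predicates on pairs of tuples.

Theorem 5.1. *For each fixed $k\ge2$, we have $F_{k,k-1}(m)=O((m\log m)^{1/k})$.*

For two variables, the logarithm is necessary.

Theorem 5.2. *We have $F_{2,1}(m)=\Theta(\sqrt{m\log m})$.*

Proof Sketch. The upper bound uses recursive hashing in which the losses at successive levels have a bounded product. For the lower bound, we label a random $2/\ln n$ fraction of an $n\times n$ grid. This feedback still needs $\Omega(n)$ leaves. The full proofs are in App. C.1 and C.2. □

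### 5.2 Sets of Denial Constraints

RuleCleaner converts a repaired tree into one DC per DIRTY leaf [1, App. B]. One could instead construct the DCs directly. A box $A\times B\times C$ corresponds to the constraint

$$\neg(t_1\in A\wedge t_2\in B\wedge t_3\in C).$$

A set of such DCs *fits* the feedback if every DIRTY assignment violates at least one of them and no CLEAN assignment violates any.

Proposition 5.3. *Any feedback on at most $m$ assignments of three variables is fitted by $O(m^{2/3}\log^2m)$ DCs of this form.*

The proof is in App. C.3. On the feedback of Sec. 3, even an optimal unary tree is thus larger than a fitting set of DCs by a factor of at least $m^{2/33-o(1)}$.

## 6 RELATED WORK

We next discuss earlier bounds and the sources of the techniques that we use.

**Rule repair.** The model and the linear bound come from [1]. Li et al. [2] develop RuleCleaner for labeling functions. These have a single variable, so the question of predicate arity does not arise for them.

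**Communication complexity.** Unary trees are deterministic communication protocols with one player per variable [3, 4]. Trees with $r=k-1$ are number-on-the-forehead protocols [5]. In these terms, Thms. 3.1 and 4.1 determine, up to polylogarithmic factors, the largest protocol size of a three-party partial Boolean function defined on $m$ inputs. We know of no earlier lower bound for this quantity with an exponent above $2/3$. For Boolean circuits and formulas, Pippenger [6] showed that leaving a fixed fraction of a truth table unspecified reduces complexity as counting predicts.

**Interactive identification.** The closest upper-bound techniques are those of Orlitsky [7] and of Naor, Orlitsky, and Shor [8]. The idea that a receiver selects a hash function suited to its candidates, used in Lem. B.2 and C.1, comes from this work. The protocol of [8] identifies an element of one of $\sigma$ sets of size at most $d$ with $\log d+\log\log\sigma+O(\log\log d)$ bits. It would yield Thm. 5.1 with an additional polylogarithmic factor. Our contribution in Sec. 5.1 is to remove that factor and, for $k=2$, to prove the matching lower bound. Example 1.2 shows that with two senders, $d$ candidates per receiver can require $\Omega(d^2)$ leaves.

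**Covers and partitions.** The lower bound in Thm. 5.2 is in the spirit of the bound of Erdős, Kierstead, and Trotter on the dimension of random orders [9]. Esperet [10] obtained the same order $\sqrt{m\log m}$ for the maximum boxicity of graphs with $m$ edges. Prop. 5.3 adapts the sample-and-delete method of Alon [11]. Interlocking structures in three directions also appear in the lower bounds of Paterson and Yao for binary space partitions [12], where cuts are planes rather than arbitrary subsets of a coordinate.

## 7 CONCLUSIONS AND FUTURE WORK

We determined the exponent of the worst-case repair cost for rules with at most three variables, when predicates are restricted only in their arity. For three variables and single-tuple predicates it is $8/11$, while sets of DCs achieve the counting exponent $2/3$. The exact logarithmic factors for three variables remain open, as do the exponents for $k\ge4$ and $r\le k-2$. It would also be useful to know how much of the gap between trees and DC sets remains when a small fraction of the labels may be violated.

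# A HARD FEEDBACK - PROOFS

Throughout the appendices we use the standard Chernoff–Hoeffding bounds. If $S$ is a sum of $N$ independent variables in $[0,1]$ and $\mu=\mathbb E S$, then

$$\Pr[S\ge a]\le2^{-a}\quad\text{for }a\ge6\mu,\tag{2}$$

and, for $a>0$,

$$\Pr[S\le\mu-a]\le e^{-2a^2/N},\qquad \Pr[S\ge\mu+a]\le e^{-a^2/(2(\mu+a))}.\tag{3}$$

## A.1 Proof of Lem. 3.2

There are $6(1+\log q)=o(\ell)$ gadgets. For a fixed gadget, each of the following five properties fails with probability $n^{-\omega(1)}$. Hence they hold for all gadgets with probability $1-o(1)$.

**(G1)** *The gadget selects at most $42\ell^2q^{11}$ points.*

By (2), each pair $(x,y)$ extends to at most $6n/\kappa$ points of $R$, and each $z$ occurs in at most $6Jq^2$ blocks. The lines then contribute at most $nJ\kappa^2\cdot6n/\kappa=6\ell q^{11}$ points. The planes contribute at most $n(6Jq^2)^2\kappa^2=36\ell^2q^{11}$ points. Summing over the gadgets gives $|\Lambda|\le\ell^3q^{11}$.

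**(G2)** *Each pair of values from two different coordinates occurs in at most $\ell$ blocks.*

For pairs $(x,y)$, $(x,z)$, and $(y,z)$, the expected numbers of blocks are at most $J\kappa^2/n$, $Jq^2/n$, and $J\kappa^2q^2/n$, respectively. Each is at most $\ell/q$. Apply (2) and a union bound over the $3n^2$ pairs.

**(G3)** *If $|A|\ge|B|\ge n/\kappa^2$ and $|A|\ge|C|\ge q^3$, then $A\times B\times C$ meets at least $|A|J/4$ blocks.*

Each of the $|A|J$ blocks with $x\in A$ meets the box independently, with probability at least $(1-1/e)^2>0.399$. By (3) and $J\ge\ell$, the failure probability is at most $e^{-|A|\ell/25}$. There are at most $n^{3a}$ such boxes with $|A|=a$. Sum over $a\ge1$.

**(G4)** *Each box with side sizes $\ell,\ell,1$ contains both colors.*

The failure probability is at most $3n^{2\ell+1}2^{1-\ell^2}$.

**(G5)** *Let $t=\kappa\ell$. For any $t$ distinct pairs $(x_i,y_i)$ and any $t$ distinct values $z_j$, both colors occur among the points $(x_i,y_i,z_j)$ that belong to $R$.*

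The failure probability is at most $2n^{3t}(1-1/(2\kappa))^{t^2}\le2n^{3t}e^{-t\ell/2}$.

Assume these properties, and fix a correct unary tree.

**A leaf meets fewer than $3\kappa\ell^3$ blocks of a gadget with parameter $\kappa$.** Suppose that it meets at least this many, and choose a point of the leaf in each block that it meets. By (G2), each chosen point agrees in two or more coordinates with at most $3(\ell-1)$ other chosen points. We can therefore greedily keep $\kappa\ell^2$ points, any two of which agree in at most one coordinate.

Suppose that $\ell$ of these points have the same $z$. Their values $x_i$ are then distinct, and so are their values $y_j$. All points $(x_i,y_j,z)$ lie in the leaf, since it is a box. They also lie in $\Lambda$, by the definition of the planes. By (G4) they carry both labels, which contradicts correctness.

Otherwise, we can choose $\kappa\ell$ of the points with distinct values $z_j$. Their pairs $(x_i,y_i)$ are distinct. All points $(x_i,y_i,z_j)$ lie in the leaf, and those in $R$ lie in $\Lambda$, by the definition of the lines. Now (G5) contradicts correctness.

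**Critical boxes.** Let $Q=A\times B\times C$ be critical, with the coordinates ordered so that $|A|\ge|B|\ge|C|$. Let $\kappa\geq1$ be the least power of two with $\kappa^2\ge n/|B|$. Then $\kappa\le q$ and $|B|<4n/\kappa^2$. Apply (G3) and the preceding claim to the gadget with this ordering and this $\kappa$. The number of leaves that meet $Q$ is at least

$$\frac{|A|J/4}{3\kappa\ell^3}=\frac{|A|q}{12\kappa^2\ell^2}.$$

Since $\operatorname{vol}(Q)\le|A|\cdot(4q^5/\kappa^2)\cdot2\ell q^3$, this is at least $\operatorname{vol}(Q)/V$. □

## A.2 Proof of Lem. 3.3

Let $w=q^3$ and $W=\ell w$. Call a node *wide* if all its sides have size at least $W$. The root is wide. A wide node is not a leaf, since it contains a critical box of volume $W^3>V$.

Put $\psi(v)=(1-3/\ell)^{\log v}$. We prove by induction on $v$ that a wide node $u$ of volume $v$ has at least $v\psi(v)/(4V)$ leaves below it.

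Starting at $u$, repeatedly move to a child of largest volume. Stop at the first node $e$ that is not wide or has volume at most $v/2$. Its parent is wide and has volume greater than $v/2$. Hence $\operatorname{vol}(e)>v/4$, and all sides of $e$ have size at least $W/2$. The box $u$ is partitioned into $e$ and the children that we did not follow. These pieces are of three kinds.

**Wide pieces.** A wide piece $P$ has volume at most $v/2$. By induction, it contains at least $\operatorname{vol}(P)\psi(v/2)/(4V)$ leaves.

**The piece $e$, if it is not wide.** Then $e$ is critical, and it contains at least $\operatorname{vol}(e)/V$ leaves.

**Thin pieces.** Each remaining piece has a wide parent, so it has exactly one side of size less than $W$, namely the side that was split. Consider the pieces for which this is the third side. These sides $C_1,C_2,\dots$ are pairwise disjoint. Greedily collect the pieces into groups with $w\le\sum|C_i|<w+W$, leaving a remainder with $\sum|C_i|<w$.

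Let $A_u,B_u$ and $A_e,B_e$ be the first two sides of $u$ and $e$. The remainder has volume at most $w|A_u||B_u|\le v/\ell$. For each group, the box

$$A_e\times B_e\times\bigcup_i C_i$$

is critical and lies in the union of the group's pieces. Also $|A_e||B_e|\ge|A_u||B_u|/4$, because $\operatorname{vol}(e)>v/4$. This box therefore has at least a quarter of the group's volume. A group of volume $g$ thus contains at least $g/(4V)$ leaves. Treat the other two coordinates in the same way.

The leaves counted for different pieces or groups are distinct, and the three remainders have total volume at most $3v/\ell$. The number of leaves below $u$ is therefore at least

$$\Big(1-\frac3\ell\Big)\frac{v\,\psi(v/2)}{4V}=\frac{v\,\psi(v)}{4V}.$$

At the root, $\psi(n^3)\ge1-9(\log n)/\ell\ge1/2$. □

# B PROOF OF PROPOSITION 4.2

## B.1 Balancing and Decoding

Lemma B.1 (Balancing). *Given $m^{O(1)}$ nonnegative weight functions on a finite set $U$ and an integer $1\le K\le m^{O(1)}$, there is a partition of $U$ into $K$ possibly empty parts such that each function $w$ and each part $P$ satisfy*

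$$w(P)\lesssim w(U)/K+\max_{u\in U} w(u).$$

Proof. Assign the elements to parts independently and uniformly. Let $N$ be the number of functions. By (2) after rescaling, $w(P)$ exceeds $6w(U)/K+\log(2NK)\max_u w(u)$ with probability at most $1/(2NK)$. Take a union bound. □

Lemma B.2 (Decoding). *If every $x\in X$ has degree at most $t$, where $t\geq1$, there is a correct unary tree with $O(t^4\log m)$ leaves.*

Proof. Fix $x$. With probability at least $1/2$, a random map $h:Y\cup Z\to[2t^2]$ is injective both on the values of $Y$ that occur with $x$ and on the values of $Z$ that occur with $x$. Hence some list of $\lceil\log m\rceil+1$ maps contains such a map for every $x$. The variable $x$ announces the index of its map, and the other variables announce $h(y)$ and $h(z)$. At most one labeled assignment containing $x$ is consistent with these announcements, and $x$ announces its label. □

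## B.2 Choosing the Partitions

For values $u,v$ in different coordinates, the *line* $\Lambda(u,v)$ is the set of values that complete them to an assignment in $\Lambda$. It has size $c(u,v)\le d$. For a coordinate $U\in\{X,Y,Z\}$, a value $u\notin U$, and $\tau\in[d]$, put

$$N^U_\tau(u)=\{v\in U:c(u,v)\ge\tau\}.$$

The degree bound gives $|N^U_\tau(u)|\le d/\tau$. We call the lines and the sets $N^U_\tau(u)$ *test sets*. There are $m^{O(1)}$ of them. Test sets and the counts $c(u,v)$ always refer to the original $\Lambda$, also after the tree has moved to a smaller box.

**Step 1.** For a power of two $s<q$, call two values *$s$-strong partners* if $c(u,v)>d/(2s)$. A value has fewer than $2s$ such partners in each other coordinate. Let $A_s(B,C)$ be the set of $x$ that have an $s$-strong partner in $B$ and one in $C$. Put $A_q(B,C)=X$.

We choose the partitions of $Y$ and $Z$ so that, for all parts $B,C$ and all powers of two $s\le q$:

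**(a)** Each test set $T\subseteq Y$ has $|T\cap B|\lesssim|T|/q+1$. The same holds for $Z$ and $C$.

**(b)** Each test set $T\subseteq X$ has $|T\cap A_s(B,C)|\lesssim|T|s^2/q^2+s$.

Apply Lem. B.1 first to $Y$ and then to $Z$. For (a), include the indicator functions of the test sets. Property (b) is trivial for $s=q$. For each $s<q$ and test set $T\subseteq X$, include the function that maps $y$ to its number of $s$-strong partners in $T$. Its total is at most $2s|T|$ and its maximum is at most $2s$. Thus the set $T_B$ of members of $T$ with an $s$-strong partner in $B$ has size $\lesssim|T|s/q+s$. When partitioning $Z$, include the corresponding function for every $T_B$. This gives

$$|T\cap A_s(B,C)|\lesssim|T_B|s/q+s\lesssim|T|s^2/q^2+s.$$

**Step 2.** Fix $B$, $C$, and an outcome of step 2. Let $A$ be the set of $x$ that give this outcome. Properties (a) and (b) are symmetric in $Y$ and $Z$, so assume that $\alpha\le\beta$. Then

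$$A\subseteq A_s(B,C),\qquad c(x,y)\le d/s\quad\text{for all }x\in A,\ y\in B.\tag{4}$$

For the inclusion when $s<q$, note that both $\alpha$ and $\beta$ exceed $d/(2s)\ge q^2$. Both are therefore attained by $s$-strong partners.

**Step 3.** Call a pair $(x,z)$ *heavy* if $c(x,z)\ge qs$, and a pair $(y,z)$ *heavy* if $c(y,z)\ge q^2$. For a part $C'$, let $A'\subseteq A$ and $B'\subseteq B$ consist of the values with a heavy partner in $C'$. We partition $C$ into $q^2/s$ parts so that, for every part:

**(c)** Each test set $T\subseteq Z$ has $|T\cap C'|\lesssim|T|s/d+1$.

**(d)** Each line $T\subseteq Y$ has $|T\cap B'|\lesssim s$.

**(e)** Each line $T\subseteq X$ with $|T|<q^2$ has $|T\cap A'|\lesssim s$.

One application of Lem. B.1 gives all three properties, with the following weight functions.

For (c), use the indicator of $T\cap C$, together with (a).

For (d), let $w(z)$ count the heavy partners of $z$ in $T\cap B$. Each $z$ has at most $q$ heavy partners in $Y$, so $\max w\lesssim1$ by (a). Likewise, each $y$ has $\lesssim1$ heavy partners in $C$. Since $|T\cap B|\lesssim q^2$, we get $w(C)\lesssim q^2$. Hence $|T\cap B'|\le w(C')\lesssim s$.

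For (e), let $w(z)$ count the heavy partners of $z$ in $T\cap A$. The test set $N^X_{qs}(z)$ has size at most $q^2/s$, so (b) and (4) give $\max w\lesssim s$. They also give $|T\cap A|\lesssim s^2$. By (a), each $x$ has $\lesssim q/s$ heavy partners in $C$. Thus $w(C)\lesssim qs$, and

$$|T\cap A'|\le w(C')\lesssim s^2/q+s\lesssim s.$$

**Step 4.** After this step, the box is $Q=A''\times B''\times C'$, where $A''\in\{A',A\setminus A'\}$ and $B''\in\{B',B\setminus B'\}$. By (4) and (c),

$$\text{each pair }(x,y)\text{ lies in }\lesssim1\text{ points of }\Lambda\cap Q.\tag{5}$$

At least one of the following cases applies.

- If $B''=B'$, then each pair $(x,z)$ lies in $\lesssim s$ points of $\Lambda\cap Q$, by (d).
- If $A''=A\setminus A'$, then $c(x,z)<qs$ on $A''\times C'$. The same conclusion follows from (a).
- If $A''=A'$ and $B''=B\setminus B'$, then $c(y,z)<q^2$ on $B''\times C'$. By (e), each pair $(y,z)$ lies in $\lesssim s$ points of $\Lambda\cap Q$.

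The decoder is $x$ in the first two cases and $y$ in the third. In every case there is an integer $M\lesssim s$, with $M\le d$, such that each decoder value $u$ and each $z$ lie together in at most $M$ points of $\Lambda\cap Q$. By (c), the degree of $u$ in $\Lambda\cap Q$ is at most

$$\sum_{z\in C'}\min(c(u,z),M)=\sum_{\tau=1}^{M}|N^Z_\tau(u)\cap C'|\lesssim\sum_{\tau=1}^M\Big(\frac s\tau+1\Big)\lesssim s.$$

**Steps 5 and 6.** Suppose that the decoder is $x$. The other case is symmetric. For each $x\in A''$, let $w_x(y)$ count the points of $\Lambda\cap Q$ that contain $x$ and $y$. Its total is $\lesssim s$, and its maximum is $\lesssim1$ by (5). Lem. B.1 partitions $B''$ into $s$ parts such that every $x$ has degree $\lesssim1$ in each resulting box. Lem. B.2 completes each of these boxes with $\lesssim1$ leaves.

Step 1 has $q^2$ outcomes and step 2 has $O(1+\log q)$ outcomes. For each of these, steps 3–5 have at most $(q^2/s)\cdot4\cdot s=4q^2$ outcomes. The tree therefore has $\lesssim q^4=d^{4/3}$ leaves. □

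# C OTHER FORMS OF REPAIR - PROOFS

## C.1 Proof of Thm. 5.1

We define a *scheme* on a finite set $U$, and when it *isolates* a subset $S$, recursively.

- A *leaf* isolates $S$ if $|S|\le1$.
- A *split* partitions $U$ and has a scheme on each part $P$. It isolates $S$ if each of these isolates $S\cap P$.
- A *choice* has several schemes on $U$. It isolates $S$ if at least one of them does.

Lemma C.1. *Let $1\le d\le m$. Any family of at most $m$ subsets of $U$, each of size at most $d$, is isolated by a single scheme with $O(d\log m+\log^5m)$ leaves.*

Proof. Put $s_0=256$, $b_0=s_0^4$, and

$$s_{j+1}=s_j^2,\qquad b_{j+1}=(1-1/s_j)\,s_j^4\,b_j.$$

Since $\prod_j(1-1/s_j)\ge1/2$, we have $s_j^4/2\le b_j\le s_j^4$. On any finite set we construct a random *level-$j$ scheme* with $L_j=O(s_j^5)$ leaves. It fails to isolate each fixed set of size at most $b_j$ with probability at most $2^{-s_j}$. In a random split, the elements choose their parts independently and uniformly.

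At level 0, take a choice among $s_0$ independent random splits into $b_0^2$ leaves. Each split fails with probability at most $1/2$.

For level $j+1$, write $s=s_j$. Split randomly into $s^4$ parts, and use an independent level-$j$ scheme on each. If $|S|\le b_{j+1}$, a part receives at most $(1-1/s)b_j$ elements of $S$ in expectation. By (3), it receives more than $b_j$ with probability at most $e^{-b_j/(2s^2)}\le2^{-s}$. The split therefore fails with probability at most $2s^42^{-s}$. A choice among

$$\left\lceil\frac{s^2}{s-4\log s-1}\right\rceil=s\Big(1+O\Big(\frac{\log s}s\Big)\Big)$$

independent copies fails with probability at most $2^{-s^2}$. Thus

$$\frac{L_{j+1}}{s_{j+1}^5}\le\Big(1+O\Big(\frac{\log s_j}{s_j}\Big)\Big)\frac{L_j}{s_j^5}.$$

The product of these factors converges, so $L_j=O(s_j^5)$.

Now let $g=\lceil\log m\rceil+256$, and take the largest $j$ with $s_j\le g$. Then $g^2/2\le b_j\le g^4$. Split $U$ randomly into $K=\lceil6d/b_j\rceil\le m$ parts. On each part, use a choice among $\lceil2g/s_j\rceil$ independent level-$j$ schemes. By (2), a given set fails in a given part with probability at most $2^{-b_j}+2^{-2g}\le2^{1-2g}$. The sum over at most $m^2$ such pairs is less than one. The number of leaves is $K\lceil2g/s_j\rceil L_j=O(dg+g^5)$. □

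We also use an elementary partition. Every set $P$ of at most $n^j$ $j$-tuples can be partitioned into $P_1,\dots,P_j$ so that at most $n$ members of $P_i$ agree on all coordinates other than $i$. This is trivial for $j=1$. For $j>1$, let $P_j$ contain the tuples whose first $j-1$ coordinates have at most $n$ extensions in $P$. The other tuples have at most $n^{j-1}$ distinct prefixes. Partition these prefixes by induction, and put each tuple in the class of its prefix.

To prove the theorem, let $n=\lceil(m\log m)^{1/k}\rceil$ and $d=m/n^{k-1}\le n/\log m$. For a value $u$ of $(t_1,\dots,t_{k-1})$, let $S_u=\{z:(u,z)\in\Lambda\}$. The first $k-1$ variables announce whether $|S_u|\le d$.

If so, follow a scheme from Lem. C.1 for the nonempty sets $S_u$ of size at most $d$. At a split, $t_k$ announces its part. At a choice, the other variables announce a child that isolates what remains of $S_u$. At a leaf they know the assignment and announce its label. This uses $O(d\log m+\log^5m)=O(n)$ leaves.

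Otherwise, $u$ belongs to the set $P=\{u:|S_u|>d\}$, which has size at most $n^{k-1}$. Partition $P$ as above. The first $k-1$ variables announce the class $i$ of $u$, and the rank of $u$ among the members of $P_i$ that agree with it outside coordinate $i$. The variables other than $t_i$ now determine the assignment and announce its label. This uses at most $2(k-1)n$ leaves. □

## C.2 Proof of Thm. 5.2

Only the lower bound remains. Color $[n]^2$ uniformly at random. Independently, put each cell in $\Lambda$ with probability $p=2/\ln n$, using its color as its label. Call a set of cells *mixed* if it contains labeled cells of both colors. Let $h=\lceil3\ln^2n\rceil$.

With probability $1-o(1)$, we have $|\Lambda|\le4n^2/\ln n$ and every $h\times h$ rectangle is mixed. Indeed, the latter fails with probability at most $2n^{2h}e^{-ph^2/2}\le2n^{-h}$.

Suppose that these properties hold and a correct tree has at most $n/100$ leaves. Each leaf is a rectangle with fewer than $h$ rows or fewer than $h$ columns. Let $\mathcal A$ list the row sets of size less than $h$, and let $\mathcal B$ list the column sets of size less than $h$. At most $n/100$ rows belong to more than $h$ members of $\mathcal A$. Delete these rows from all members, and let $X_0$ be the set of other rows. Treat the columns in the same way to obtain $Y_0$. Then:

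1. Each list has at most $n/100$ sets, all of size less than $h$. Each row or column is in at most $h$ sets, and $|X_0|,|Y_0|\ge0.99n$.
2. Every $(x,y)\in X_0\times Y_0$ is *covered*: at least one of the sets $A\times\{y\}$ with $x\in A\in\mathcal A$, or $\{x\}\times B$ with $y\in B\in\mathcal B$, is not mixed.

There are $e^{O(nh\ln n)}$ quadruples $(\mathcal A,\mathcal B,X_0,Y_0)$ that satisfy condition 1. Fix one. We bound the probability of condition 2 under the original distribution.

Give row $x$ the weight $\sum_{A\in\mathcal A:\,x\in A}1/|A|$. The weights sum to at most $n/100$, so at least $n/2$ rows of $X_0$ have weight at most $1/24$. Let $N(x)$ be the union of $\{x\}$ and the members of $\mathcal A$ that contain $x$. We have $|N(x)|\le h^2$, and the relation $x'\in N(x)$ is symmetric. We can therefore choose at least $n/(2h^4)$ of these rows with pairwise disjoint sets $N(x)$. Choose columns in the same way.

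Whether a chosen pair $(x,y)$ is covered depends only on the cells of $N(x)\times N(y)$. These events are therefore independent. For such a pair, let $\mathcal E$ list the sets in condition 2, so that $\sum_{E\in\mathcal E}1/|E|\le1/12$.

By (3), some color occupies less than a quarter of $E$ with probability at most $2e^{-|E|/8}\le6/|E|$. With probability at least $1/2$, this happens for no $E\in\mathcal E$. Fix such a coloring. For each $E$ and each color, the event that $\Lambda$ contains a cell of that color in $E$ is increasing in $\Lambda$. Its probability is at least

$$1-e^{-u}\ge\frac{u}{1+u}\ge e^{-1/u},\qquad u=p|E|/4.$$

Harris's inequality [13] states that, under a product measure, increasing events occur together with probability at least the product of their probabilities. Hence $(x,y)$ is uncovered with probability at least

$$\frac12\exp\Big(-\sum_{E\in\mathcal E}\frac8{p|E|}\Big)\ge\frac12n^{-1/3}.$$

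Condition 2 thus has probability at most $\exp(-n^{5/3}/(8h^8))$. By a union bound, with probability $1-o(1)$ no quadruple satisfies both conditions. Some feedback with at most $4n^2/\ln n$ labels therefore needs more than $n/100$ leaves. Take the largest $n$ with $4n^2/\ln n\le m$, which is $\Theta(\sqrt{m\log m})$. □

## C.3 Proof of Prop. 5.3

Let $d=m^{2/3}$. Handle the values of degree greater than $d$ as in the proof of Thm. 4.1, and keep the DIRTY leaves as boxes. By (1), there are $O(m^{2/3}\sqrt{\log m})$ of them. Restrict $X,Y,Z$ and $\Lambda$ to the other values, so that all degrees are at most $d$.

We sample a box as follows. Choose uniformly which coordinate is called $X$. Choose $\tau$ uniformly from the set consisting of $0$ and the powers of two in $(\sqrt d,2d]$.

- If $\tau=0$, put each $y$ in $B$ and each $z$ in $C$ independently with probability $1/(4\sqrt d)$.
- If $\tau>0$, sample each pair $(y,z)$ with $c(y,z)>\tau/2$ independently with probability $1/(16d)$. Let $B$ and $C$ be the projections of the sample.

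Let $A$ contain every $x$ for which $\{x\}\times B\times C$ has no CLEAN assignment. The box $A\times B\times C$ then has no CLEAN assignment.

Fix a DIRTY assignment $(x,y,z)$, with the coordinates named so that $c(y,z)$ is the largest of its three pair counts. If $c(y,z)\le\sqrt d$, consider $\tau=0$. Otherwise, consider the $\tau$ with $\tau/2<c(y,z)\le\tau$. This choice of $X$ and $\tau$ is made with probability $\Omega(1/\log m)$.

In the first case, $y\in B$ and $z\in C$ with probability $1/(16d)$. Given this, the expected number of other labeled assignments in $\{x\}\times B\times C$ is at most

$$\frac{2\sqrt d}{4\sqrt d}+\frac d{16d}=\frac9{16}.$$

In the second case, $(y,z)$ is sampled with probability $1/(16d)$. Condition on this. Every other value lies in at most $2d/\tau$ eligible pairs, so it is included with probability at most $1/(8\tau)$. Two values $y'\ne y$ and $z'\ne z$ are both included with probability at most $1/(16d)+1/(64\tau^2)$. The same expectation is therefore at most

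$$\frac{2\tau}{8\tau}+d\Big(\frac1{16d}+\frac1{64\tau^2}\Big)<\frac9{16}.$$

In both cases, Markov's inequality gives $x\in A$ with conditional probability at least $7/16$. Each DIRTY assignment is thus covered with probability $\Omega(1/(d\log m))$. With positive probability, $O(d\log^2m)$ independent boxes cover all of them. □
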